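# GramVote: A Sharp Privacy Threshold for Byzantine-Robust First-Order Federated Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for Byzantine-robust federated learning (FL), including that of DP-BREM, treat honest gradients as fresh samples. Cross-silo clients, however, hold fixed datasets, and record-level differential privacy (DP) only limits what an attacker knows about them. We determine how much of this knowledge robust training can tolerate.

We consider a fixed number of clients, of which at least one and at most a third are Byzantine. Each honest client holds $m$ i.i.d. records, and the attacker has seen an arbitrary $\epsilon$-DP release of them. Losses are smooth, Lipschitz and possibly nonconvex, and are accessed through value and gradient queries.

In dimension $\mathrm{poly}(m)$, we prove that every protocol making at most exponentially many queries has worst-case expected squared population gradient $\Omega(\min\{e^{2\epsilon}/m^2,\,1/\log m\})$. We match this bound up to a constant factor and an additive $O((\log m/m)^{1/4})$. A dimension-free polynomial rate is therefore possible exactly when $\epsilon\le(1-\Omega(1))\ln m$. For $\mu$-Gaussian DP the threshold is $\mu=\sqrt{2\ln m}$. The main upper bound comes from a new protocol, GramVote, which tolerates earlier private releases but is not itself private.

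## 1 Introduction

In cross-silo FL, a few organizations train a shared model on records that each keeps locally. Gu, Li and Xiong [1] proposed DP-BREM to protect such training against both inference and Byzantine manipulation. It adds record-level DP to the client momentum and centered clipping of Karimireddy, He and Jaggi [2]. Apart from the cost of the noise, its convergence bound does not depend on the model dimension $d$.

That analysis models honest updates as i.i.d. On fixed datasets, this restricts the attacker: one who knows the records can steer training toward a model that overfits them. The experiments of [1, Appendix D] exclude omniscient attackers, on the ground that privacy would already be lost. But a DP guarantee does not make the attacker ignorant. Anyone who saw an earlier private model trained on the same records holds $\epsilon$-DP information about them, and the finite budgets used in [1] range from 1 to 9.

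We ask how far a dimension-free guarantee can be extended to such attackers, by any protocol. Our contributions are as follows (see Table 1).

1) We prove a lower bound for all first-order protocols in polynomial dimension (Theorem 2). For a fixed number of clients, the one-pass rate $m^{-1/2}$ of [1, 2] is unattainable once $e^\epsilon\gg m^{3/4}$. At $\epsilon=\ln m$, the best rate is $1/\log m$. One Byzantine client suffices, and it only needs to choose its dataset.

2) We propose GramVote (Theorem 1), whose error decays polynomially in $m$ for every constant $\epsilon$, in every dimension. The usual transfer from DP to generalization leaves an error that does not vanish with $m$.

3) For a fixed number of clients, the bounds locate the threshold for polynomial rates. Together with a simple baseline, they determine the optimal high-dimensional error up to a constant whenever $e^\epsilon\ge m^{7/8}(\ln m)^{1/8}$ (Theorem 3). For smaller budgets, the optimal exponent remains open.

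**Table 1: Expected squared population gradient, for a fixed number of clients.**

| Attacker's knowledge | Approach | Error |
|---|---|---|
| Nothing about unused records | [1, 2], with $m$ fresh gradients and negligible noise | $O(m^{-1/2})$ |
| All records | Uniform convergence [3, 4] | grows with $d$ |
| All records | Baseline (Lemma 1) | $O(1/\log m)$ |
| An $\epsilon$-DP release | GramVote | $O((\log m/m)^{1/4}+e^{2\epsilon}/m^2)$ |
| An $\epsilon$-DP release | Any first-order protocol, large $d$ | $\Omega(\min\{e^{2\epsilon}/m^2,1/\log m\})$ |

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are neighbors if they differ by replacing one record. (The add/remove convention of [1] changes a pure DP budget by at most a factor of two.) A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(D')\in E]\le e^\epsilon\Pr[\mathcal M(D)\in E]+\delta$$
for all neighbors $D,D'$ and events $E$. We write $\epsilon$-DP when $\delta=0$.

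Let $\Phi$ be the standard normal CDF. A mechanism is $\mu$-Gaussian DP ($\mu$-GDP) if always
$$\Pr[\mathcal M(D')\in E]\le\Phi\big(\Phi^{-1}(\Pr[\mathcal M(D)\in E])+\mu\big).$$
This implies $(\epsilon,\Phi(\mu/2-\epsilon/\mu))$-DP for every $\epsilon\ge0$ [5].

### 2.2 DP-BREM

Consider $n$ clients, of which $b$ are Byzantine. Theorem 3 of [1] bounds the average squared gradient over $T$ rounds by order
$$\sqrt{\frac{\rho^2}{T}\cdot\frac{b+(1+\sqrt d\,\sigma)/q}{n}}.$$
Here $\rho^2$ is the variance of honest updates, $\sigma$ is the noise multiplier, and $q$ is the client sampling rate. Since honest updates are assumed to have a common mean, we read the objective as the population loss.

## 3 Problem Statement and Motivation

### 3.1 Problem Statement

**System Model.** Each of $n\ge3$ clients holds $m$ records, and $N=nm$. Honest records are i.i.d. from a distribution $\mathcal P$ on a standard Borel space. The population loss is $F(\theta)=\mathbb E_{z\sim\mathcal P}\,\ell(\theta;z)$, for $\theta\in\mathbb R^d$. An instance $(\ell,\mathcal P)$ is *admissible* if

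- $\|\nabla\ell(\theta;z)\|\le1$ for all $\theta,z$;
- every $\nabla\ell(\cdot;z)$ is 1-Lipschitz;
- $F(0)-\inf F\le1$.

A *$Q$-query protocol* learns about the instance only by evaluating $(\ell,\nabla\ell)$ at adaptively chosen models, on records held by clients. It prescribes at most $Q$ evaluations in total. Communication, randomness, computation and reuse of records are unrestricted.

**Threat Model.** A set of $b$ clients is Byzantine, where $1\le b\le n/3$. It is fixed in advance and unknown to the server. We write $\delta_B=b/n$. The attacker knows the instance and receives *side information* $Y$, the output of an arbitrary DP mechanism applied to the honest records. It sees all messages as they are sent, and Byzantine clients may reply arbitrarily. The server follows the protocol.

**Objective.** The server outputs $\hat\theta$, and its *error* is $\mathbb E\|\nabla F(\hat\theta)\|^2$.

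Below, $c$ and $C$ denote universal positive constants that may change between occurrences.

### 3.2 Challenges and Baseline

**Challenge 1: averaged gradients may be biased.** At a model that depends on $Y$, DP generalization theorems [6, 7] control the bias of an empirical average up to order $e^\epsilon-1$. This bound does not improve with $m$, and it is vacuous for large $\epsilon$.

**Challenge 2: honest models need not agree.** A client that trains alone cannot be influenced. On a nonconvex loss, however, two honest runs may end far apart, so a malicious model need not be an outlier.

**Baseline.** One can stop the local runs before they separate and then take their geometric median.

**Lemma 1 (Baseline).** *For $m\ge2$, there is a protocol with error $O(1/\log m)$ on every admissible instance, even if the attacker knows all records.*

*Proof.* See Appendix A. ∎

## 4 GramVote

### 4.1 Algorithm Design

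Honest models may differ, but they have the same distribution. Large lists of honest models therefore agree on the average inner product between the gradients of any two given records. GramVote tests this agreement.

Assume $m\ge100\ln N$; otherwise output $0$. Set
$$M=\lfloor m/2\rfloor,\qquad s=\lceil\sqrt{m/\ln N}\rceil,\qquad r=\lfloor M/s\rfloor,\qquad \tau=\sqrt{24\ln N/r}.$$

**Algorithm 1 (GramVote).**

1. **Client training.** Client $i$ holds out $M$ records and forms $r$ disjoint shards of size $s$ from the rest. On each shard it runs one pass of SGD from $0$ with step size $s^{-1/2}$, and keeps a uniformly random iterate among the first $s$. It broadcasts the resulting list $\theta_{i,1},\dots,\theta_{i,r}$.
2. **Client voting.** After all lists are fixed, define
$$G_i(z,z')=\frac1r\sum_{l=1}^r\langle\nabla\ell(\theta_{i,l};z),\nabla\ell(\theta_{i,l};z')\rangle.$$
Client $v$ approves client $i$ if $G_i(z,z')\le G_v(z,z')+\tau$ for **every** pair of its held-out records.
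3. **Server selection.** The server picks a uniformly random list among those with at least $n-b$ approvals, and outputs a uniformly random model from it. If no list qualifies, it outputs $0$.

The protocol makes at most $2N^2$ queries and does not need to know $\epsilon$.

### 4.2 Convergence Analysis

The analysis rests on two lemmas. The first says that about an $e^{-\epsilon}$ fraction of a held-out set remains fresh after a DP release.

**Lemma 2 (Hidden Fresh Records).** *Let $z_1,\dots,z_M$ be i.i.d. from $\mathcal P$ and independent of $U$. Let $Y$ be the output of a mechanism that is $(\epsilon,\delta)$-DP in $(z_t)$ for every value of $U$. For $p\le e^{-\epsilon}$, there is a coupling with i.i.d. pairs $(\beta_t,\zeta_t)\sim\mathrm{Bernoulli}(p)\otimes\mathcal P$, independent of $(U,Y)$, such that*
$$\Pr[z_t=\zeta_t\text{ whenever }\beta_t=1]\ge1-Mp\delta.$$

The second says that a few fresh records expose a bad list.

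**Lemma 3 (Detection).** *Let $\phi,\phi'$ map records into a Euclidean unit ball, and suppose $\Delta=\|\mathbb E\phi\|-\|\mathbb E\phi'\|-\sqrt\tau>0$. Call $(z,z')$ a violation if*
$$\langle\phi(z),\phi(z')\rangle>\langle\phi'(z),\phi'(z')\rangle+\tau.$$
*Then $k$ i.i.d. records contain no violation with probability at most $2\cdot2^{-k\Delta/34}$.*

**Theorem 1 (Error of GramVote).** *On every admissible instance, in every dimension, and for any $(\epsilon,\delta)$-DP side information,*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le C\Big(\frac{\ln N}{m}\Big)^{1/4}+C\delta_B\min\Big\{1,\ \frac{e^{2\epsilon}}{m^2}+\delta^{2/3}\Big\}.$$

*Proof.* (Sketch) The mean of $G_i$ over two independent records is the error of list $i$. Honest lists pass by concentration, and bad lists fail by Lemmas 2 and 3. Appendix B proves all three statements. ∎

**Interpretation of Theorem 1.** No client knows which of its records are fresh. This would matter for an average, where the other records could cancel the evidence. In GramVote, additional records can only make a vote stricter. Moreover, $k$ fresh records contribute only $1/k^2$ to the error, whereas averaging their gradients would contribute $1/k$. The next section shows that this quadratic dependence is optimal.

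## 5 Lower Bound

### 5.1 Design of the Hard Instance

The instance has three components.

**A chain that amplifies record identities.** Each record contributes a vector with a common part and a personal part. The loss contains $O(\log N)$ blocks, each driven by tensor squares of the previous one. Approximate stationarity forces every block to be active. In the later blocks, at least half of the squared norm of anything assembled from sampled records involves personal parts. The loss is built so that its gradients reveal nothing outside the tensor powers of the sampled span.

**Traps.** A rare group of personal parts activates an extra loss term on a $\gamma$ fraction of the population. If no honest record carries that term, the group looks like honest data.

**A private leak.** An $\epsilon$-DP mechanism selects a group whose trap is about $e^\epsilon$ times rarer in the sample than in the population. For $\gamma\approx e^\epsilon/N$, that trap is absent from the sample with constant probability.

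### 5.2 Analysis

**Theorem 2 (Lower Bound).** *Let $\epsilon\ge0$ and $d\ge N^C\ln(Q+2)$. For every $Q$-query protocol, there are an admissible instance, a set of $b$ Byzantine clients, and $\epsilon$-DP side information such that*
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\min\Big\{\delta_B,\ \delta_B\frac{e^{2\epsilon}}{N^2},\ \frac1{\ln N}\Big\}.$$
*The Byzantine clients choose records from the support of $\mathcal P$ and then follow the protocol. The side information is also $(\sqrt{2\epsilon}+1)$-GDP.*

*Proof.* See Appendix C. ∎

**Theorem 3 (Privacy Threshold).** *Fix $n$ and $b$, let $m$ be large, and let $d\ge N^C$. Let $\mathcal R$ be the minimax error over admissible instances, for protocols with at most $2^N$ queries. Constants below may depend on $n$.*

*1) For $\epsilon$-DP side information, put $\Lambda=\min\{e^{2\epsilon}/m^2,\,1/\ln m\}$. Then*
$$\Omega(\Lambda)\le\mathcal R\le O\big(\Lambda+(\ln m/m)^{1/4}\big).$$

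*2) For $\mu$-GDP side information and fixed $a\in(0,1)$, we have $\mathcal R\le m^{-\Omega(a^2)}$ if $\mu\le(1-a)\sqrt{2\ln m}$, and $\mathcal R=\Theta(1/\ln m)$ if $\mu\ge(1+a)\sqrt{2\ln m}$.*

*Proof.* Part 1 combines Lemma 1 with Theorems 1 and 2.

In Part 2, a mechanism below the threshold is $((1-a)\ln m,\ m^{-a^2/4})$-DP by Section 2.1, so Theorem 1 applies. Above the threshold, use Theorem 2 with $\epsilon=\ln N$, together with Lemma 1. ∎

**Interpretation of Theorem 3.** Fix a small target error $\alpha$, and suppose $4\ln(1/\alpha)\le\epsilon\le c_n/\alpha$ for a small constant $c_n$. Then $\Theta(e^\epsilon/\sqrt\alpha)$ records per client are necessary and sufficient. In this range, each further unit of budget spent on earlier releases multiplies the worst-case data requirement by $e$.

**Remark: comparison with DP-BREM.** Theorem 2 covers every choice of momentum, clipping, sampling and noise, and allows a trusted server. Input validation as in DP-BREM⁺ does not help, since the attacker computes correctly on valid records. The leak is designed for the proof, and we do not claim that a DP-BREM transcript produces it. The theorem shows that the DP guarantee of a release does not by itself exclude the attack.

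## 6 Related Work

**Byzantine-robust optimization.** The dimension-free nonconvex rates of [2, 8] use fresh stochastic gradients. Chen et al. [3] and Yin et al. [4] allow full knowledge of fixed datasets, at a dimension-dependent cost. Closest in theme, Boudou et al. study the stability of robust gradient methods [9] and the effect of privacy on their generalization [10]. In our setting, DP constrains the attacker's prior knowledge, and the lower bound covers all first-order protocols.

**Informed attackers.** Separations between sample-aware and oblivious attackers are known for other tasks [11, 12]. Blanc and Valiant [13] show that the two are equivalent up to factors polynomial in the sample size and the log domain size. Our hard instance has exponentially long records, which is consistent with their theorem. These works compare full knowledge with none, while we quantify the range between them.

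**Techniques.** Feldman and Steinke [14] use data splitting and constant-budget DP to obtain generalization in adaptive data analysis. Lemma 2 is a posterior analogue of the privacy blanket decomposition [15]. Traps missed by the whole sample come from [16, 17], and hidden chains from [18]. Our leak combines the exponential mechanism [19] with a smooth upper bound [20] on its normalizer. The baseline uses the geometric median as in [21]. To our knowledge, the Gram test, the tensor-square chain and the threshold are new.

## 7 Conclusions

For a fixed number of clients with i.i.d. data, first-order Byzantine-robust training has a dimension-free polynomial rate precisely when the attacker's DP budget is a constant factor below $\ln m$. The results are worst-case, and the hard loss is not claimed to be efficiently computable. Open questions include the optimal exponent at constant $\epsilon$, the exact dependence on $n$, and a private version of GramVote.

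## A Proof of Lemma 1 (Baseline)

Let $T=\lceil\frac14\log_2m\rceil$. Client $i$ runs gradient descent from $0$ with unit step size on its empirical loss $F_i$, producing iterates $\theta^i_t$. The server draws $t$ uniformly from $\{0,\dots,T-1\}$ and outputs a geometric median $\hat\theta$ of the reported $t$-th iterates.

Let $\theta_t^*$ be the iterates of the same method on $F$. Smoothness gives $\frac1T\sum_{t<T}\|\nabla F(\theta^*_t)\|^2\le2/T$. For an honest client,
$$\|\theta^i_{t+1}-\theta^*_{t+1}\|\le2\|\theta^i_t-\theta^*_t\|+\|\nabla F_i(\theta^*_t)-\nabla F(\theta^*_t)\|.$$
The last term has second moment at most $1/m$, because $\theta_t^*$ is deterministic. Hence $\mathbb E\|\theta^i_t-\theta^*_t\|^2\le4^t/m$.

Comparing the sums of distances at $\hat\theta$ and at $\theta^*_t$ gives
$$(n-2b)\|\hat\theta-\theta_t^*\|\le2\sum_{i\text{ honest}}\|\theta^i_t-\theta^*_t\|.$$
The error is therefore at most $4/T+32\cdot4^T/m=O(1/\log m)$. ∎

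## B Proof of Theorem 1 (Error of GramVote)

**Proof of Lemma 2.** Let $\nu_t$ be the conditional law of $z_t$ given $(U,Y,z_{<t})$. Fix $(U,z_{<t})$. Let $\mathcal M_z$ be the law of $Y$ given $z_t=z$, and let $\bar{\mathcal M}=\mathbb E_z\mathcal M_z$.

Averaging the DP inequality gives $\bar{\mathcal M}(E)\le e^\epsilon\mathcal M_z(E)+\delta$ for all $z$ and $E$. Apply this to the sections of an event in $(z_t,Y)$ and integrate over $z_t$. It follows that the positive part of $\mathcal P-e^\epsilon\nu_t$ has expected mass at most $\delta$. Since $p\le e^{-\epsilon}$, the positive part of $p\mathcal P-\nu_t$ has expected mass at most $p\delta$.

Now generate $(U,Y)$ first, and then the records in order. At step $t$, draw $(\beta_t,\zeta_t)$ independently of the past, and put $\nu=\min\{p\mathcal P,\nu_t\}$. If $\beta_t=1$, set $z_t=\zeta_t$ with probability $\frac{d\nu}{d(p\mathcal P)}(\zeta_t)$. In every other case, draw $z_t$ from the normalization of $\nu_t-\nu$.

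Then $z_t$ has conditional law $\nu_t$, and $\Pr[\beta_t=1,\ z_t\ne\zeta_t]\le p\delta$. A union bound finishes the proof. ∎

**Proof of Lemma 3.** Put $x=\Delta/4$. Call a record *heavy* if it forms a violation with an independent record with probability greater than $x$, and *light* otherwise. Let $\rho$ be the probability of a heavy record. Let $\pi$ be the probability that two independent records are both light and form a violation.

Expanding squared norms as expectations over pairs gives
$$\|\mathbb E\phi\mathbf 1_{\rm light}\|^2\le\|\mathbb E\phi'\mathbf 1_{\rm light}\|^2+\tau+2\pi.$$
Removing the heavy records changes each mean by at most $\rho$. Thus $\Delta\le2\rho+\sqrt{2\pi}$, so either $\rho\ge x$ or $\pi\ge2x^2$.

Take two independent groups of $j=\lceil4/x\rceil\le17/\Delta$ records.

- Suppose $\rho\ge x$. Except with probability $2e^{-4}$, the first group contains a heavy record and the second contains a violating partner for it.
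- Suppose $\pi\ge2x^2$. The number of light violations between the groups has mean $j^2\pi$ and variance at most $j^2\pi+2j^3x\pi$. By Chebyshev's inequality, it is zero with probability at most $1/32+1/4$.

In both cases, $2j$ records contain a violation with probability at least $1/2$. The $k$ records supply $\lfloor k/(2j)\rfloor$ independent trials. ∎

**Proof of Theorem 1.** The claim is trivial if $m<100\ln N$. Otherwise, both $s^{-1/2}$ and $\tau$ are $O((\ln N/m)^{1/4})$.

Let $\phi_i(z)=r^{-1/2}(\nabla\ell(\theta_{i,l};z))_{l\le r}$. Then $\|\phi_i\|\le1$ and $G_i(z,z')=\langle\phi_i(z),\phi_i(z')\rangle$. The error of list $i$ is
$$E_i=\frac1r\sum_l\|\nabla F(\theta_{i,l})\|^2=\|\mathbb E_z\phi_i(z)\|^2.$$

*Honest lists.* An SGD step of size $\eta$ decreases $F$ in expectation by at least $\eta\|\nabla F\|^2-\eta^2/2$. Hence $\mathbb EE_i\le2/\sqrt s$.

Honest models are i.i.d. and independent of all held-out records. By Hoeffding's inequality, one comparison between two honest lists fails with probability at most $e^{-r\tau^2/8}=N^{-3}$. So, except with probability $1/N$, all honest clients approve each other.

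*Byzantine lists.* Fix a Byzantine client $i$ and an honest client $v$. Let $U$ contain all records except the held-out records of $v$, together with all coins of the clients and the attacker. The lists are fixed before voting, so they are functions of $(U,Y)$. The same holds for
$$\Delta=\big(\sqrt{E_i}-\sqrt{E_v}-\sqrt\tau\big)_+.$$

Apply Lemma 2 with $p=\min\{e^{-\epsilon},\delta^{-1/3}/M\}$. If the coupling succeeds and $v$ approves $i$, then the $k\sim\mathrm{Binomial}(M,p)$ fresh records contain no violation. For fixed $\Delta$, we have $\mathbb E\,2^{-k\Delta/34}\le e^{-Mp\Delta/68}$. Lemma 3 therefore gives
$$\mathbb E[\Delta^2\mathbf 1\{v\text{ approves }i\}]\le\sup_{x\ge0}2x^2e^{-Mpx/68}+Mp\delta\le C\Big(\frac{e^{2\epsilon}}{m^2}+\delta^{2/3}\Big).$$
The left side is also at most 1, and $E_i\le3(E_v+\tau+\Delta^2)$.

*The final result.* Every qualifying list has at least $n-2b$ honest approvals. When honest clients all approve each other, at least $n-b$ lists qualify. Thus the error is at most
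$$\frac1N+\frac2{\sqrt s}+\frac1{(n-b)(n-2b)}\sum_{i\text{ Byzantine}}\ \sum_{v\text{ honest}}\mathbb E[E_i\mathbf 1\{v\text{ approves }i\}].$$
Since $b/(n-2b)\le3\delta_B$, the theorem follows. ∎

## C Proof of Theorem 2 (Lower Bound)

Set
$$K=2\lceil\log_2N\rceil,\qquad L=4^{N+2},\qquad J=4N^2L,\qquad \gamma=\tfrac12\min\{1,e^\epsilon/N\},\qquad \omega=c_0N^{-3},$$
where $c_0$ is a sufficiently small constant.

For a set $X$, let $\mathrm{rad}(X)=\sup_{x\in X}\|x\|$ and $w(X)=\mathbb E\sup_{x\in X}|\langle\xi,x\rangle|$, where $\xi$ is standard Gaussian. We use three standard facts from [22].

- **Chevet's inequality (Theorem 8.7.1).** The set $\{x\otimes x':x\in X,x'\in X'\}$ has width $w$ at most $C(\mathrm{rad}(X)w(X')+\mathrm{rad}(X')w(X))$.
- **Matrix deviation (Theorem 9.1.1).** If $R$ has $d$ rows and i.i.d. $\mathcal N(0,1/d)$ entries, then $\mathbb E\sup_{x\in X}\big|\|Rx\|-\|x\|\big|\le Cw(X)/\sqrt d$.
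- **Gaussian concentration.** $\Pr[\sup_{x\in X}\langle\xi,x\rangle>w(X)+t\,\mathrm{rad}(X)]\le2e^{-ct^2}$.

### C.1 Records and Side Information

Fix $L$ disjoint *groups* of labels in $[J]$, each of size $bm$. A record is a pair $z=(j,A)$. Under $\mathcal P$, the label $j$ is uniform on $[J]$. Independently, $A$ is a union of groups, each included independently with probability $\gamma$.

Let the honest records be $(j_t,A_t)$ for $t\le N'=(n-b)m$. Put $\lambda=\min\{1,2e^{-\epsilon}\}$. For $I\subseteq[N']$, define
$$W_I=\sum_{\text{groups }T}\lambda^{|\{t\notin I:\,T\subseteq A_t\}|},\qquad W^*=\max_I2^{-|I|}W_I.$$
The mechanism outputs the group $T$ with probability $\lambda^{|\{t:\,T\subseteq A_t\}|}/(2W^*)$. With the remaining probability, which is at least $1/2$, it outputs $\bot$.

On output $T$, the Byzantine clients use the $bm$ records $(j,\emptyset)$ with $j\in T$. On output $\bot$, they use any fixed records.

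**Pure DP.** If $\lambda=1$, the output does not depend on the data. Suppose $\lambda<1$. We have $W_I\le W_{I\cup\{t\}}$, and the right side does not depend on record $t$. So replacing one record changes $W^*$ by a factor of at most 2. The probability of a group then changes by a factor of at most $2/\lambda=e^\epsilon$, and that of $\bot$ by at most $2\le e^\epsilon$.

**GDP.** Let $x\le y$ be the probabilities of an event on two neighbors. Both laws give $\bot$ mass at least $1/2$, so $y-x\le1/2$. After replacing $(x,y)$ by $(1-y,1-x)$ if necessary, we may assume $y\le3/4$. Then $u=\Phi^{-1}(y)<1$.

For $v\le0\le t$, comparing densities gives $\Phi(v-t)\le e^{-t^2/2}\Phi(v)$. Hence $\Phi(u-1-\sqrt{2\epsilon})\le e^{-\epsilon}y\le x$. This proves $(\sqrt{2\epsilon}+1)$-GDP.

**Success probability.** Say that the attack *succeeds* if both of the following hold:

- the mechanism outputs a group contained in no honest $A_t$;
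- the honest labels are distinct and belong to no group.

The second condition has probability at least $1/2$ by the choice of $J$, and it is independent of the first.

Put $\kappa=1-\gamma+\gamma\lambda\ge1/2$. Each $W_I$ is a sum of independent $[0,1]$ variables, with mean $L\kappa^{N'-|I|}\ge L2^{-N}$. By Chebyshev's inequality and a union bound, $W^*\le2L\kappa^{N'}$ except with probability $1/16$. Likewise, except with probability $1/16$, at least $L(1-\gamma)^{N'}/2$ groups lie in no honest $A_t$.

Since $\gamma\lambda\le1/N$, we have $(\kappa/(1-\gamma))^{N'}\le e^2$. The attack therefore succeeds with probability at least $\frac12\cdot\frac78\cdot\frac1{8e^2}\ge1/140$.

### C.2 The Tensor Chain

Let $H_0$ have orthonormal basis $e_0,\dots,e_J$. Put $H_{k+1}=H_k\otimes H_k$ and $H=\bigoplus_{k=0}^KH_k$. Define
$$a_j=\frac{e_0+e_j}{\sqrt2}\quad(j\in[J]),\qquad a_0=\frac{e_0}{\sqrt2},\qquad \bar a=\frac1J\sum_{j\in[J]}a_j.$$

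We attach a *price* $t$ to each vector through the sets
$$\mathcal C_0=\mathrm{conv}\big(\{(0,0)\}\cup\{(4a_j,1):j\in[J]\}\big)\cap\{(u,t):\|u\|\le1\},$$
$$\mathcal C_{k+1}=\mathrm{conv}\{(16\,u\otimes u,t):(u,t)\in\mathcal C_k\}\cap\{(u,t):\|u\|\le1\},$$
$$\mathcal D_k=\mathrm{conv}\{(u\oplus4\,u\otimes u,\ t):(u,t)\in\mathcal C_k\},\qquad \mathcal D=\mathcal D_0+\dots+\mathcal D_{K-1}.$$
The vectors of $\mathcal D_k$ lie in $H_k\oplus H_{k+1}\subset H$. All these sets are compact and convex, and contain $(0,0)$. Write $C_k,D_k,D$ for the sets obtained by dropping prices. Their vectors have nonnegative coordinates.

For $A\subseteq[J]$, let $Z_A$ be the projection of $H_0$ that zeroes the coordinates in $A$. Define the orthogonal projection $\Pi_A$ to be zero on $H_0$, and $\mathrm{Id}-Z_A^{\otimes2^k}$ on $H_k$ for $k\ge1$. On those blocks it keeps the basis tensors that contain some $e_j$ with $j\in A$.

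Define $C_k^+$ like $C_k$, but with $(4a_0,1)$ as an additional initial point. By induction, $Z_A^{\otimes2^k}C_k\subseteq C_k^+$. With $\mathcal U=\mathrm{conv}\bigcup_k(\pm C_k^+)$, it follows that
$$\bar a\in\mathcal U,\qquad D\subseteq5K\mathcal U,\qquad \Pi_AD\subseteq10K\mathcal U\quad\text{for every }A.$$

We have $w(C_0^+)\le C\sqrt{\ln J}$, and Chevet's inequality gives $w(C_{k+1}^+)\le Cw(C_k^+)$. Since $\ln J=O(N)$ and $K=O(\log N)$, we obtain $w(\mathcal U)\le N^C$.

Let $R:H\to\mathbb R^d$ have i.i.d. $\mathcal N(0,1/d)$ entries. By matrix deviation, Markov's inequality and polarization, for $d\ge N^C$ the following holds with probability at least $1-\omega$:
$$|\langle Rx,Ry\rangle-\langle x,y\rangle|\le\omega\qquad\text{for all }x,y\in100K\mathcal U.\tag{1}$$

### C.3 The Loss

For a compact convex set $\mathcal K\subset H\times[0,\infty)$ containing $(0,0)$, put
$$h_{\mathcal K}(\theta)=\max_{(p,t)\in\mathcal K}\Big\{\langle\theta,Rp\rangle-\tfrac12\|Rp\|^2-\omega t\Big\}.$$
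This is the conjugate of a 1-strongly convex function of $Rp$. It vanishes at $0$, and its gradient is 1-Lipschitz and equals $Rp$ for any maximizer $(p,t)$. By concavity, $(p,t)$ is a maximizer if and only if
$$(p,t)\ \text{ maximizes }\ (p',t')\mapsto\langle\theta-Rp,Rp'\rangle-\omega t'\ \text{ over }\mathcal K.\tag{2}$$

Let $\mathcal T_A=\{(2t\,\Pi_Ap,\ t):p\in D,\ t\in[0,1]\}$. For a sign that is part of the instance, define
$$f^\pm(\theta;j,A)=-\tfrac12\langle Ra_j,\theta\rangle-h_{\mathcal D}(\theta)\pm h_{\mathcal T_A}(\theta).$$
Every block of a vector in $D$ has norm at most 5. Under (1), therefore, $\|\nabla f^\pm\|\le\Gamma:=20\sqrt{K+1}$.

Let $\psi(\theta)=\|\theta\|^2/4$ for $\|\theta\|\le12\Gamma$, and $\psi(\theta)=6\Gamma\|\theta\|-36\Gamma^2$ otherwise. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$, vanishes on $[2,\infty)$, and satisfies $|\chi'|\le2$. Set
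$$\ell^\pm(\theta;z)=\psi(\theta)+\chi\Big(\frac{\|\theta\|}{12\Gamma}\Big)f^\pm(\theta;z),\qquad F^\pm=\mathbb E_z\ell^\pm.$$

Under (1), the second summand has absolute value at most $24\Gamma^2$. Its gradient has norm at most $5\Gamma$ and is $O(1)$-Lipschitz. So $\theta\mapsto\ell^\pm(\Gamma\theta;z)/(C\Gamma^2)$ is admissible. This rescaling divides squared gradients by $\Theta(K)$. It thus suffices to prove an error of at least $c\min\{1,\delta_B\gamma^2K\}$ for the unscaled loss.

If $\|\theta\|\ge12\Gamma$, then $\|\nabla F^\pm(\theta)\|\ge\Gamma$. Otherwise, let $(p,t)$ attain $h_{\mathcal D}(\theta)$, and put
$$g=\tfrac12\theta-\tfrac12R\bar a-Rp,\qquad g'=\mathbb E_A\nabla h_{\mathcal T_A}(\theta).$$
Then $\nabla F^\pm(\theta)=g\pm g'$, so
$$\tfrac12\big(\|\nabla F^+(\theta)\|^2+\|\nabla F^-(\theta)\|^2\big)=\|g\|^2+\|g'\|^2.\tag{3}$$

**Lemma 4 (Every Block Is Active).** *Under (1), if $\|g\|\le1/500$, then the blocks of $p$ satisfy $\|p_k\|\ge1/4$ for $1\le k\le K$.*

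*Proof.* Decompose $(p,t)$ according to $\mathcal D=\sum_k\mathcal D_k$, and write the $k$-th vector summand as $U_k\oplus I_{k+1}$. Thus $U_k=\mathbb Eu$ and $I_{k+1}=4\,\mathbb E\,u\otimes u$ for some distribution of $u$ on $C_k$. Put $I_0=\bar a$, $U_K=0$ and $x=\bar a+p$, so that $x_k=I_k+U_k$. Let $r_k=\max_{u\in C_k}\langle x_k,u\rangle$.

By construction, $I_k/\max\{\|I_k\|,1/4\}\in C_k$. As all coordinates are nonnegative,
$$\|I_k\|^2\le\langle x_k,I_k\rangle\le\max\{\|I_k\|,\tfrac14\}\,r_k,\qquad\text{and hence}\qquad\|I_k\|\le\max\{r_k,\tfrac14\}.\tag{4}$$
Testing $I_{k+1}$ against $U_k\otimes U_k$ and applying Jensen's inequality gives $\|U_k\|^2\le\|I_{k+1}\|/4$.

Next, $\theta-Rp=Rx+2g$. By (2), each summand maximizes the linear functional in (2) over its own set $\mathcal D_k$. On that set, prices lie in $[0,1]$ and images under $R$ have norm at most 5. Using (1) and nonnegativity,
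$$\langle x_k,U_k\rangle+\langle x_{k+1},I_{k+1}\rangle\ge r_k-3\omega-20\|g\|>r_k-\tfrac1{16}.\tag{5}$$

We have $r_0\ge\|\bar a\|\ge1/4$. Suppose that $r_k\ge1/4>r_{k+1}$. Then (4) gives $\|I_k\|\le r_k$ and $\|I_{k+1}\|\le1/4$, so $\|U_k\|\le1/4$. The left side of (5) is then at most $r_k/4+1/16+1/16$. This forces $r_k<1/4$, a contradiction. Thus $\|p_k\|=\|x_k\|\ge r_k\ge1/4$ for every $k\ge1$. ∎

**Lemma 5 (Gradient of a Trap).** *Under (1), for every $A$,*
$$\|\nabla h_{\mathcal T_A}(\theta)-2R\Pi_Ap\|\le2\|g\|+2\sqrt\omega.$$

*Proof.* Put $\theta^\circ=\theta-2g=R(\bar a+2p)$ and $q^*=2\Pi_Ap$. Let $(q,t')$ attain $h_{\mathcal T_A}(\theta^\circ)$. Comparing it with $(q^*,1)$ in (2), and then applying (1), gives
$$\langle\bar a+2p-q,\ q^*-q\rangle\le2\omega.$$
Both $q$ and $q^*$ lie in the range of $\Pi_A$, and $\Pi_A(\bar a+2p)=q^*$. So the left side equals $\|q^*-q\|^2$. By (1), $\|Rq-Rq^*\|^2\le3\omega$. The claim follows because $\nabla h_{\mathcal T_A}$ is 1-Lipschitz. ∎

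### C.4 What the Protocol Can See

Condition on the records and on success. Let $S$ be the set of the $N$ distinct labels held by the clients. Let $P$ be the orthogonal projection onto
$$V=\bigoplus_{k=0}^K\big(\mathrm{span}\{a_j:j\in S\}\big)^{\otimes2^k}.$$

**Lemma 6 (Projection Lowers the Price).** *There is a convex set $X\subseteq V^\perp$, with $0\in X$ and $w(X),\mathrm{rad}(X)\le N^C$, that has the following property. For each $(p,t)\in\mathcal D$, there is $t'\le t$ such that*
$$(Pp,t')\in\mathcal D\qquad\text{and}\qquad p-Pp\in(t-t')X.$$

*Proof.* We first prove the analogous statement for each $\mathcal C_k$, with a set $X_k$.

For $j\notin S$, checking inner products gives $Pa_j=\frac1{N+1}\sum_{i\in S}a_i$. The coefficients sum to $1-\frac1{N+1}$. So projection lowers the price in $\mathcal C_0$ by $\frac1{N+1}$ times the total weight on labels outside $S$. We may take
$$X_0=4(N+1)\,\mathrm{conv}\{a_j-Pa_j:j\in[J]\}.$$

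For the inductive step, use
$$u\otimes u-Pu\otimes Pu=(u-Pu)\otimes u+Pu\otimes(u-Pu).$$
We may therefore take
$$X_{k+1}=16\,\mathrm{conv}\{x\otimes u+u'\otimes x:x\in X_k,\ u,u'\in C_k\}.$$
The property passes to convex combinations because $X_{k+1}$ is convex. The norm constraints are preserved because $P$ is a contraction.

The same computation handles each $\mathcal D_k$, and hence $\mathcal D$, with $X=X_0+\dots+X_K$. Finally, $\mathrm{rad}(X_{k+1})\le32\,\mathrm{rad}(X_k)$, and Chevet's inequality gives $w(X_{k+1})\le C(w(X_k)+\mathrm{rad}(X_k)w(C_k))$. Since $K=O(\log N)$, the stated bounds follow. ∎

Define a *simulated run* of the protocol by replacing $\mathcal D$ with $\mathcal D_S=\mathcal D\cap(V\times\mathbb R)$ and deleting the trap term. This run depends on $R$ only through $R|_V$, and it does not depend on the sign. We count its output as one additional query.

**Lemma 7 (Exact Simulation).** *With probability at least $1-\omega$, the real and simulated runs coincide for both signs. On the same event, at each query with $\|\theta\|\le24\Gamma$, a maximizer for $h_{\mathcal D_S}(\theta)$ is also a maximizer for $h_{\mathcal D}(\theta)$.*

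*Proof.* The two oracles agree when $\|\theta\|>24\Gamma$. For any other simulated query $\theta$, let $(\hat p,\hat t)$ attain $h_{\mathcal D_S}(\theta)$, and put $y=\theta-R\hat p$. The maximum is nonnegative, which implies $\|y\|\le\|\theta\|$.

Both $\theta$ and $y$ are independent of $R|_{V^\perp}$. Since $d\ge N^C\ln(Q+2)$, Gaussian concentration and a union bound show that, with probability at least $1-\omega$, all these queries satisfy
$$\sup_{x\in X}\langle y,Rx\rangle\le\omega\qquad\text{and}\qquad\sup_{x\in20K\mathcal U\cap V^\perp}\langle\theta,Rx\rangle\le\omega.$$

For $(p,t)\in\mathcal D$, Lemma 6 and the first bound give
$$\langle y,Rp\rangle-\omega t\le\langle y,RPp\rangle-\omega t'\le\langle y,R\hat p\rangle-\omega\hat t.$$
By (2), $(\hat p,\hat t)$ attains $h_{\mathcal D}(\theta)$.

Every record $(j,A)$ held by a client has $A\cap S=\emptyset$. Hence $2\Pi_AD\subseteq20K\mathcal U\cap V^\perp$. By the second bound and (2), $(0,0)$ attains $h_{\mathcal T_A}(\theta)$, so the trap has value and gradient zero. The two runs now agree by induction on the queries. ∎

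### C.5 The Final Result

Choose the Byzantine set and the sign uniformly at random, independently of $R$, and condition on success. The success probability does not depend on the Byzantine set, so that set remains uniform. Let $T$ be the selected group.

Let $\hat\theta$ be the simulated output, and let $\hat p\in V$ be the vector part of a maximizer for $h_{\mathcal D_S}(\hat\theta)$. Define the event
$$\mathcal E=\{\|\hat\theta\|<12\Gamma\ \text{ and }\ \|\hat p_k\|\ge1/4\text{ for }1\le k\le K\}.$$

**The output involves Byzantine labels.** Permute $[J]$ so that the label at position $i$ of the pooled dataset becomes $i$. This permutation preserves $\mathcal D$ and the law of $R$. We select $\hat p$ by a fixed measurable rule in these coordinates. There, the law of $(\hat\theta,\hat p)$ depends neither on the records nor on the Byzantine set. So, given $(\hat\theta,\hat p)$, each position carries a label of $T$ with probability $\delta_B$.

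A direct calculation gives $\|Pe_0\|^2=N/(N+1)$. For $k\ge K/2$ we have $2^k\ge N$, and therefore
$$\langle\hat p_k,e_0^{\otimes2^k}\rangle^2\le\Big(\frac N{N+1}\Big)^{N}\|\hat p_k\|^2\le\tfrac12\|\hat p_k\|^2.$$
Every other basis tensor in the support of $\hat p_k$ contains a label from $S$. It is thus kept by $\Pi_T$ with probability at least $\delta_B$. Summing over these blocks,
$$\mathbb E\big[\|\Pi_T\hat p\|^2\mathbf 1_{\mathcal E}\big]\ge\frac{\delta_BK}{64}\Pr[\mathcal E].\tag{6}$$

**Byzantine labels cause error.** Assume (1) and the event of Lemma 7. Together they fail with probability at most $2\omega$, and neither depends on the sign.

If $\mathcal E$ fails, then the squared gradient averaged over the sign is at least $500^{-2}$. This follows from Lemma 4 and (3) when $\|\hat\theta\|<12\Gamma$, and from $\|\nabla F^\pm(\hat\theta)\|\ge\Gamma$ otherwise.

Now suppose $\mathcal E$ holds. The only group that meets $S$ is $T$, so $\mathbb E_A\Pi_A\hat p=\gamma\Pi_T\hat p$. Averaging Lemma 5 over $A$ and applying (1) gives
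$$2\gamma\|\Pi_T\hat p\|\le\|g'\|+2\|g\|+3\sqrt\omega.$$
By the Cauchy–Schwarz inequality,
$$\|g\|^2+\|g'\|^2\ge\tfrac14\gamma^2\|\Pi_T\hat p\|^2-\omega.$$

**Putting it together.** We always have $\|\hat p\|^2=O(K)$. So (3), (6) and the two cases above give
$$\mathbb E\big[\|\nabla F^\pm(\text{output})\|^2\,\mathbf 1\{(1)\text{ holds}\}\big]\ge\frac1{140}\Big(\min\Big\{500^{-2},\frac{\delta_B\gamma^2K}{256}\Big\}-CK\omega\Big).$$
Since $\delta_B\gamma^2\ge1/(4N^3)$, a small enough $c_0$ makes the right side at least $c\min\{1,\delta_B\gamma^2K\}$.

Some fixed matrix $R$ satisfying (1), some sign and some Byzantine set attain this bound. After rescaling, the instance is admissible and its error is at least $c\min\{1/K,\ \delta_B\gamma^2\}$. Substituting the values of $K$ and $\gamma$ proves Theorem 2. ∎
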